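# Random Samples Are Nearly Optimal for Every Class of Isomorphisms

Claude

*Autonomous unpublished manuscript*

The data complexity of inferring an isomorphism from an arbitrary known class is analyzed. Let $L$ be the average number of random samples required, and let $A$ be the least average attainable when each sample may be chosen after seeing the earlier ones. For every class of isomorphisms between sets of $n$ elements it is shown that

$$A\le L\le A+\log_2 n+3 .$$

The term $\log_2 n$ is shown to be best possible. The same bound, with logarithms to the base $q$, holds for every class of linear maps into an $n$-dimensional space over the field of $q$ elements. Versions are given for arbitrary prior distributions and for algorithms which may err. When the members of the class are far apart, the difference between $L$ and $A$ is shown to be bounded by a constant.

## 1. INTRODUCTION

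An inference algorithm which chooses its own data should need less of it than one which must take what comes. Flanagan (1986) measured the difference for an unknown isomorphism between two sets of $n$ elements, a sample being a subset together with its image. He showed that $\lceil\log_2 n\rceil$ well chosen samples are necessary and sufficient, and that the average number $L_n$ of random samples satisfies

$$\lceil\log_2 n\rceil\le L_n\le\left\lceil\log_2\binom n2\right\rceil+2. \tag{1}$$

These bounds assume that nothing is known about the isomorphism beforehand. This paper removes that assumption.

Flanagan's game of $n$ switches wired to $n$ lights shows what is at issue. Suppose the box now comes with a catalog of the possible wirings. An expert studies the catalog and plans each setting of the switches in the light of all earlier results. A monkey ignores the catalog and sets the switches at random, while we watch with the catalog in hand. When every wiring is listed, (1) says that we fall at most about $\log_2 n$ samples behind the expert. A shorter catalog may help the expert greatly, yet (1) still promises us only about $2\log_2 n$ samples.

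We show that, whatever the catalog, we fall at most $\log_2 n+3$ samples behind on average (Theorem 1). This remains true when each light shows the parity of some set of switches, although the expert may then need far more than $\log_2 n$ samples. The same theorem contains the upper bound in (1) as a special case.

For the unrestricted class, much more than (1) is known. The problem goes back to Rényi (1961), and $L_n$ is the expected height of a random binary trie, whose asymptotics are given by Flajolet (1983) and Devroye (1984). Drmota, Magner, and Szpankowski (2019) treat a biased variant. We do not sharpen these results, which concern that one class.

When the class is a group, the usual tool is a union bound over its elements. It appears in the motion lemma of Russell and Sundaram (1998), and in work on random bases by Liebeck and Shalev (1999) and by Duyan, Halasi, and Podoski (2019). Amsel et al. (2025) study matrix-vector queries for arbitrary finite families of real matrices, with bounds in terms of the size of the family. We know of no earlier result which bounds the number of random samples by the optimal number plus a logarithmic term for all classes, or even for all groups.

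## 2. DEFINITIONS AND NOTATION

Let $\mathbb F_q$ be the field of $q$ elements. A *class* $\mathcal C$ is a nonempty set of $n\times s$ matrices over $\mathbb F_q$. One member $F$ of $\mathcal C$ is unknown. A *question* is a vector $u\in\mathbb F_q^s$, its *answer* is $Fu$, and the pair $(u,Fu)$ is a *sample*. Random questions are always independent and uniformly distributed.

Flanagan's setting is obtained by taking $q=2$ and $s=n$, writing subsets as characteristic vectors and isomorphisms as permutation matrices. We then speak of *set isomorphisms*. Invertible matrices in general represent isomorphisms of vector spaces. The main theorem needs neither invertibility nor a bound on $s$.

A sequence of questions divides $\mathcal C$ into nonempty *cells*, two members lying in the same cell when they give the same answers. The cells of a single question $u$ are the nonempty sets

$$\mathcal C_{u,a}=\{f\in\mathcal C: fu=a\}.$$

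Sums over $a$ run over these cells. The number of cells after $k$ random questions is denoted $K_k(\mathcal C)$, and we put $K_k(\emptyset)=0$.

For a vector $\alpha$ of nonnegative integers, write $z^\alpha=\prod_j z_j^{\alpha_j}$ and $|\alpha|=\sum_j\alpha_j$. Polynomials are formal, so $z^q-z$ is not the zero polynomial. Degree means total degree.

Put $\kappa=q/(q-1)\le2$. We shall often use the estimate

$$\sum_{k\ge0}\min\{1,dq^{-k}\}\le\log_q d+\kappa\qquad(d\ge1/q). \tag{2}$$

To verify it, write $d=q^{j+v}$ with $j\ge-1$ an integer and $0\le v<1$. The sum equals $j+1+q^v/(q-1)$, and $q^v\le1+v(q-1)$ by convexity.

## 3. THE INFERENCE MODEL

A member $f$ is *identified* when it is alone in its cell. An optimally data efficient algorithm stops as soon as this happens to $F$. Only samples are counted here, and no claim is made about running time.

Let $T(f)$ be the number of random questions needed to identify $f$. With $F$ uniform in $\mathcal C$ and independent of the questions, define

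$$L=L(\mathcal C)=\mathbb E\,T(F).$$

An *investigator* is a rule which chooses each question from the previous answers, with full knowledge of $\mathcal C$. Suppose it takes $\tau(f)$ questions to identify $f$. Minimizing over investigators, define

$$A=\min\frac1{|\mathcal C|}\sum_{f\in\mathcal C}\tau(f),\qquad M=\min\max_{f\in\mathcal C}\tau(f).$$

Clearly $A\le M$. Also $A\le L$, since each fixed outcome of the random questions is an investigator. For the class of all set isomorphisms, $A=M=\lceil\log_2 n\rceil$ and $L=L_n$.

To compare these quantities we attach a number, its degree, to every class. A random question divides the degree by at least $q$ on average. No question, however well chosen, divides it by much more than $q$ while the degree per member is large compared with $n$.

## 4. THE DEGREE OF A CLASS

Let $x=(x_1,\dots,x_s)$ be a column of indeterminates, and let $N=|\mathcal C|$. A list of polynomials $p_1,\dots,p_N\in\mathbb F_q[z_1,\dots,z_n]$ is said to *interpolate* $\mathcal C$ if

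$$\det\big[p_i(fx)\big]_{f\in\mathcal C,\ 1\le i\le N}\ne0\quad\text{in }\mathbb F_q[x].$$

The *degree* $\Delta(\mathcal C)$ is the least value of $\sum_i\deg p_i$ over all such lists.

Grading the functions on a finite point set by polynomial degree is a standard device; see Garsia and Procesi (1992). For a group, the largest degree needed on a generic orbit is the spanning degree studied by Blum-Smith and Derksen (2025). Here we use the sum of the degrees.

**Lemma 1.** *Interpolating lists exist, and $\Delta(\mathcal C)$ is attained by a list of distinct monomials. We have $\Delta(\mathcal C)\ge N-1$, and $\Delta(\mathcal C)=0$ when $N=1$. For $0<\theta\le1/2$,*

$$\log_2N\le\frac{\Delta(\mathcal C)}N\log_2\frac1\theta+2n\theta. \tag{3}$$

**Proof.** The vectors $fx$ are $N$ distinct points over the field $\mathbb F_q(x)$. By Lagrange interpolation, the monomials span all functions on these points over that field. Hence some $N$ monomials interpolate $\mathcal C$.

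Given any interpolating list, expand the determinant multilinearly in its columns. Some term is nonzero, so each $p_i$ may be replaced by one of its monomials. These monomials are distinct, and at most one has degree zero. When $N=1$, the constant $1$ suffices.

Finally, let $\alpha$ run over the exponents of a minimal monomial list. By convexity,

$$N\theta^{\Delta(\mathcal C)/N}\le\sum_\alpha\theta^{|\alpha|}\le(1-\theta)^{-n}\le2^{2n\theta}.$$

Taking logarithms gives (3). ∎

For example, let $\mathcal C$ consist of all $n!$ set isomorphisms. The following classical argument supplies an interpolating list. At each point $z=fx$, the coordinate $z_j$ is a root of the quotient of $\prod_i(t-x_i)$ by $\prod_{i<j}(t-z_i)$. This quotient is monic in $t$ of degree $n-j+1$, and its coefficients are polynomials in $x$ and $z_1,\dots,z_{j-1}$. Reducing the powers of $z_n,\dots,z_1$ in turn shows that the $n!$ monomials with $\alpha_j\le n-j$ span all functions on the points. Their average degree is $\frac12\binom n2$, so for this class

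$$\frac{2\Delta(\mathcal C)}{N}\le\binom n2. \tag{4}$$

## 5. THE EFFECT OF A RANDOM SAMPLE

The *multiplicity* of a nonzero polynomial $P$ at a point $u$ is the least degree of a monomial occurring in $P(u+y)$, regarded as a polynomial in $y$. We need the following form of the Schwartz–Zippel lemma.

**Lemma 2** (Dvir, Kopparty, Saraf, and Sudan, 2013; Lemma 8 of the arXiv version). *If $P\in\mathbb F_q[x_1,\dots,x_s]$ is nonzero and has degree at most $d$, then its average multiplicity over all points of $\mathbb F_q^s$ is at most $d/q$.*

The degree $d$ may exceed $q$. We combine this with the principle that an interpolation determinant vanishes to high order where its points come together. That principle underlies the determinant method of Bombieri and Pila (1989) and Heath-Brown (2002).

**Lemma 3.** *For every class $\mathcal C$ and every $k\ge0$,*

$$\mathbb E\sum_V\Delta(V)\le q^{-k}\Delta(\mathcal C),$$

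*where $V$ runs over the cells after $k$ random questions.*

**Proof.** It suffices to treat $k=1$, since that case can then be applied to each cell at each step. Take a minimal interpolating list and put $P(x)=\det[p_i(fx)]$. This polynomial is nonzero and has degree at most $\Delta(\mathcal C)$. By Lemma 2, it is enough to show that its multiplicity at each $u$ is at least $\sum_a\Delta(\mathcal C_{u,a})$.

Group the rows of the determinant $P(u+y)$ according to the cells of $u$. Laplace expansion along these groups expresses $P(u+y)$ as a signed sum of products. Each product contains, for every cell $V=\mathcal C_{u,a}$, one minor

$$\det\big[p_i(a+fy)\big]_{f\in V,\ i\in I},\qquad |I|=|V|.$$

Expand each $p_i(a+z)$ into monomials in $z$. The coefficients do not depend on $f\in V$, so the minor is a linear combination of determinants

$$\det\big[(fy)^{\alpha_i}\big]_{f\in V,\ i\in I}.$$

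If such a determinant is nonzero, it is homogeneous of degree $\sum_i|\alpha_i|$, and the monomials $z^{\alpha_i}$ interpolate $V$. Its degree is therefore at least $\Delta(V)$. Multiplying over the cells shows that every monomial of $P(u+y)$ has degree at least $\sum_a\Delta(\mathcal C_{u,a})$. ∎

## 6. THE MINIMUM NUMBER OF SAMPLES

We next limit what any one question can accomplish.

**Lemma 4.** *For every class $\mathcal C$ and every question $u$,*

$$\Delta(\mathcal C)\le q\sum_a\Delta(\mathcal C_{u,a})+\frac{n(q-1)}2\,|\mathcal C|. \tag{5}$$

*Also, for every $a^*\in\mathbb F_q^n$,*

$$\Delta(\mathcal C)\le q\sum_a\Delta(\mathcal C_{u,a})+n(q-1)\big(|\mathcal C|-|\mathcal C_{u,a^*}|\big). \tag{6}$$

**Proof.** We assemble an interpolating list for $\mathcal C$ from lists for its cells. For each coordinate $j$, choose a linear order $<_j$ on $\mathbb F_q$, and form the Newton polynomials

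$$\nu_a(z)=\prod_{j=1}^n\ \prod_{c<_j a_j}(z_j-c).$$

Then $\nu_a(a)\ne0$, while $\nu_a(a')=0$ unless $a_j\le_j a'_j$ for every $j$.

For each cell $\mathcal C_{u,a}$, let $B_a$ be the set of exponents in a minimal monomial list. Consider the $|\mathcal C|$ polynomials

$$p_{a,\alpha}(z)=\nu_a(z)\prod_{j=1}^n(z_j-z_j^q)^{\alpha_j},\qquad\alpha\in B_a.$$

To see that they interpolate $\mathcal C$, substitute $x=u+\varepsilon y$ in the matrix $[p_{a,\alpha}(fx)]$, where $\varepsilon$ is a new indeterminate. In the row of a member $f\in\mathcal C_{u,a'}$, we have $z_j=a'_j+\varepsilon(fy)_j$. Since $(a'_j)^q=a'_j$,

$$z_j-z_j^q=\varepsilon(fy)_j-\varepsilon^q(fy)_j^q.$$

Thus column $(a,\alpha)$ is divisible by $\varepsilon^{|\alpha|}$. Divide it by this power and then set $\varepsilon=0$. The entry in row $f$ becomes

$$\nu_a(a')\,(fy)^\alpha.$$

Arrange the cells lexicographically, using the orders $<_j$. The resulting matrix is block triangular. Its diagonal block for $a$ is the nonzero scalar $\nu_a(a)$ times the matrix $[(fy)^\alpha]$ with $f\in\mathcal C_{u,a}$ and $\alpha\in B_a$. Each such block is nonsingular by the choice of $B_a$. The original determinant is therefore nonzero, and adding up the degrees gives

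$$\Delta(\mathcal C)\le q\sum_a\Delta(\mathcal C_{u,a})+\sum_a|\mathcal C_{u,a}|\deg\nu_a.$$

Reversing all the orders replaces $\deg\nu_a$ by $n(q-1)-\deg\nu_a$. Averaging the two resulting inequalities gives (5). For (6), choose the orders so that each $a^*_j$ comes first. Then $\nu_{a^*}=1$, and every other $\nu_a$ has degree at most $n(q-1)$. ∎

Call a function $d:\mathcal C\to[0,\infty]$ a *degree bound* if

$$\Delta(\mathcal B)\le\sum_{f\in\mathcal B}d(f)\quad\text{for every nonempty }\mathcal B\subseteq\mathcal C.$$

**Lemma 5.** *If an investigator identifies each $f\in\mathcal C$ within $\tau(f)$ questions, then $\frac n2(q^{\tau(f)}-1)$ is a degree bound. In particular,*

$$\frac{2\Delta(\mathcal C)}{|\mathcal C|}\le n(q^M-1). \tag{7}$$

**Proof.** The investigator also identifies each member of a subclass $\mathcal B$ within the same number of questions. We use induction on the largest value of $\tau$ on $\mathcal B$.

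If $|\mathcal B|=1$, there is nothing to prove. Otherwise $\tau\ge1$ throughout $\mathcal B$. In each cell of the first question, the rest of the investigation identifies $f$ within $\tau(f)-1$ questions. By (5) and the inductive hypothesis,

$$\Delta(\mathcal B)\le\sum_{f\in\mathcal B}\Big(q\cdot\frac n2\big(q^{\tau(f)-1}-1\big)+\frac n2(q-1)\Big)=\sum_{f\in\mathcal B}\frac n2\big(q^{\tau(f)}-1\big).\qquad∎$$

## 7. THE AVERAGE NUMBER OF SAMPLES

A degree bound forces the number of cells to grow quickly under random questions. This in turn controls the stopping time.

**Lemma 6.** *If $d$ is a degree bound on $\mathcal C$, then for all $k\ge0$,*

$$|\mathcal C|-\mathbb E K_k(\mathcal C)\le\sum_{f\in\mathcal C}\min\{1,d(f)q^{-k}\}.$$

**Proof.** Let $\mathcal B=\{f:d(f)\le q^k\}$. Summing over the cells $V$ of $\mathcal B$ and using Lemma 1,

$$|\mathcal B|-K_k(\mathcal B)=\sum_V(|V|-1)\le\sum_V\Delta(V).$$

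By Lemma 3, the expectation of this is at most $q^{-k}\sum_{f\in\mathcal B}d(f)$. Now add $|\mathcal C|-|\mathcal B|$ and use $K_k(\mathcal C)\ge K_k(\mathcal B)$. ∎

**Lemma 7.** *For a class of $N$ members,*

$$L\le\kappa+\sum_{k\ge0}\Big(1-\frac{\mathbb EK_k(\mathcal C)}N\Big).$$

**Proof.** Write $K_k=K_k(\mathcal C)$, and let $J_k$ be the number of cells with at least two members after $k$ questions. Exactly $K_k-J_k$ members have been identified, so

$$L=\sum_{k\ge0}\Pr\{T(F)>k\}=\frac1N\sum_{k\ge0}\mathbb E(N-K_k+J_k).$$

Two distinct matrices agree on a random question with probability at most $1/q$. Hence each of the $J_k$ cells is split by the next question with probability at least $1/\kappa$, and

$$\mathbb EJ_k\le\kappa\,\mathbb E(K_{k+1}-K_k).$$

The right sides telescope, giving $\sum_k\mathbb EJ_k\le\kappa(N-1)$. ∎

We can now prove the main result.

**Theorem 1.** *For every class $\mathcal C$ of matrices with $n$ rows over $\mathbb F_q$,*

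$$A\le L\le A+\log_q n+3. \tag{8}$$

*Moreover, with $F$ uniform in $\mathcal C$, for every $k\ge0$,*

$$\Pr\{T(F)>k\}\le\frac{2\Delta(\mathcal C)}{|\mathcal C|}\,q^{-k}\le n(q^M-1)\,q^{-k}, \tag{9}$$

*and if $|\mathcal C|\ge2$, then*

$$L\le\log_q\frac{2\Delta(\mathcal C)}{|\mathcal C|}+2\le M+\log_q n+2. \tag{10}$$

**Proof.** The lower bound in (8) was noted in Section 3. For the upper bound, take an investigator whose average is $A$. By Lemma 5, $d(f)=\frac n2q^{\tau(f)}$ is a degree bound, and $d(f)\ge1/q$. Lemmas 6 and 7 and the estimate (2) give

$$
\begin{aligned}
L&\le\kappa+\frac1{|\mathcal C|}\sum_f\sum_{k\ge0}\min\{1,d(f)q^{-k}\}\\
&\le2\kappa+\frac1{|\mathcal C|}\sum_f\log_q d(f)\\
&=A+\log_q n+2\kappa-\log_q2.
\end{aligned}
$$

The constant $2\kappa-\log_q2$ equals $3$ when $q=2$, and is less than $3$ when $q\ge3$. This proves (8).

A cell $V$ with at least two members satisfies $|V|\le2(|V|-1)\le2\Delta(V)$. The number of unidentified members is thus at most $2\sum_V\Delta(V)$, and (9) follows from Lemma 3 and (7).

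If $|\mathcal C|\ge2$, then $2\Delta(\mathcal C)/|\mathcal C|\ge1$. Bounding each probability in (9) also by $1$ and summing with (2) gives (10). ∎

For the class of all set isomorphisms with $n\ge2$, (4) and (10) give $L_n\le\log_2\binom n2+2$. This is the upper bound in (1) without the rounding. For a general class, (8) determines $L$ to within a factor $1+o(1)$ whenever $A$ is large compared with $1+\log_q n$.

## 8. ISOMORPHISMS OF STRUCTURES

Suppose $F$ is known to carry one given structure, such as a graph, a code, or an algebra, onto another. The candidates then form a coset $f_0G$, where $G$ is the automorphism group of the first structure.

A *base* for a group $G\le GL_n(\mathbb F_q)$ is a sequence of vectors which only the identity of $G$ fixes pointwise. Let $b(G)$ be the least length of a base. For a permutation group, the *distinguishing number* $D$ is the least number of colors in a coloring of the points preserved only by the identity. Albertson and Collins (1996) introduced it for graphs.

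**Corollary 1.** *For every group $G\le GL_n(\mathbb F_q)$ and every integer $t\ge0$, a sequence of $b(G)+t$ random vectors is a base with probability greater than $1-nq^{-t}$.*

*For a coset of a permutation group on $n$ points with distinguishing number $D$, regarded as a class of set isomorphisms,*

$$\lceil\log_2D\rceil\le L\le\lceil\log_2D\rceil+\log_2n+2.$$

**Proof.** In the class $f_0G$, the cell of $f$ is $fH$, where $H$ is the subgroup of $G$ fixing every question asked. So $f$ is identified exactly when the questions form a base, however they were chosen. Hence $A=M=b(G)$, and the first statement follows from (9).

A sequence of $k$ subsets is the same thing as a coloring of the points with colors from $\{0,1\}^k$. Thus $b(G)=\lceil\log_2D\rceil$ for a group of permutation matrices over $\mathbb F_2$. The second statement follows from (8) and (10), the trivial group being immediate. ∎

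Flanagan's problem is the case $D=n$. At the other extreme, a structure with bounded distinguishing number needs at most $\log_2n+O(1)$ random samples on average, about half the upper bound in (1).

## 9. UNEQUALLY LIKELY ISOMORPHISMS

Now let $F$ have an arbitrary known distribution on $\mathcal C$. Section 11 shows that waiting for certainty can then be too slow. The appropriate method is identification by enumeration, due to Gold (1967). List the class in order of nonincreasing probability, and always guess the first member consistent with the samples. Let $T^*(f)$ be the number of random samples after which this guess becomes $f$, when $F=f$. The guess never changes afterwards.

We allow the investigator the same freedom. A *guessing investigator* announces a guess at the start and after each answer. Its time $\tau(f)$ is the least $k$ such that, when $F=f$, all guesses made after $k$ or more questions equal $f$. If there is no such $k$, then $\tau(f)=\infty$.

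**Theorem 2.** *For every class, every distribution of $F$, and every guessing investigator, possibly randomized,*

$$\Pr\{T^*(F)>k\}\le\mathbb E\min\{1,\,nq^{\tau(F)-k}\}\qquad(k\ge0). \tag{11}$$

*Consequently,*

$$\mathbb E\,T^*(F)\le\mathbb E\,\tau(F)+\log_qn+2.$$

**Proof.** By conditioning on its random choices, we may assume the investigator is deterministic. We first show that $d(f)=n(q^{\tau(f)}-1)$ is a degree bound.

It suffices to consider a subclass $\mathcal B$ on which $\tau$ is finite, and we use induction on its largest value there. At most one member $f_0$ of $\mathcal B$ has time zero, namely the initial guess. If the largest value is zero, then $\mathcal B=\{f_0\}$ and $\Delta(\mathcal B)=0$.

Otherwise let $u$ be the first question. On each of its cells, the rest of the investigation has times $\max\{\tau(f)-1,0\}$. Apply (6) to $\mathcal B$ with $a^*=f_0u$, or with any $a^*$ if there is no $f_0$, and apply the inductive hypothesis to the cells. The member $f_0$ contributes nothing to the resulting sum. Every other member contributes at most

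$$qn(q^{\tau(f)-1}-1)+n(q-1)=d(f).$$

So $d$ is a degree bound.

Let $f_1,\dots,f_N$ be the enumeration, with probabilities $\pi_1\ge\dots\ge\pi_N$, and put $\pi_{N+1}=0$. We have $T^*(f_i)\le k$ exactly when $f_i$ comes first in its cell after $k$ questions. The number of $i\le j$ with $T^*(f_i)>k$ is therefore $j-K_k(\{f_1,\dots,f_j\})$. By Lemma 6,

$$\sum_{i\le j}\Pr\{T^*(f_i)>k\}\le\sum_{i\le j}\min\{1,nq^{\tau(f_i)-k}\}.$$

Multiply by $\pi_j-\pi_{j+1}\ge0$ and sum over $j$ to obtain (11). Summing (11) over $k$ with (2) gives the last statement. ∎

If a small chance of error is accepted, no distribution on $F$ is needed.

**Corollary 2.** *Suppose a randomized adaptive algorithm asks at most $m$ questions and, for every $F\in\mathcal C$, outputs $F$ with probability at least $p$. Then for each integer $t\ge0$, some randomized algorithm reads $m+t$ random samples and, for every $F\in\mathcal C$, outputs $F$ with probability at least $p(1-nq^{-t})$.*

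**Proof.** We may assume $nq^{-t}<1$. Regard the given algorithm as a guessing investigator which repeats its output forever. Under any distribution of $F$, we have $\Pr\{\tau(F)\le m\}\ge p$. By (11), enumeration is then correct after $m+t$ samples with probability at least $p(1-nq^{-t})$.

There are only finitely many rules taking $m+t$ samples to a guess. By the minimax theorem, one mixture of these rules attains that probability for every $F$. ∎

## 10. WELL SEPARATED CLASSES

The term $\log_qn$ can be reduced when no two candidates are close. Call a class *$r$-separated*, where $1\le r\le n$, if $f-g$ has rank at least $r$ for all distinct members $f,g$. For set isomorphisms, this rank is $n$ minus the number of cycles of $g^{-1}f$. It is thus at least half the number of elements on which $f$ and $g$ differ.

For such a class the union bound gives $\Pr\{T(F)>k\}\le|\mathcal C|q^{-rk}$. Together with the information bound $\log_q|\mathcal C|\le nA$, this yields only $L\le(n/r)A+O(1)$. The next theorem replaces the factor $n/r$ by an additive logarithm.

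**Theorem 3.** *Let $\mathcal C$ be $r$-separated, and put $\lambda=\log_2(8n/r)$. Then*

$$L\le A+\log_q\frac nr+\log_q\lambda+6.$$

*In particular, $L=A+O(1)$ when $r$ is at least a fixed fraction of $n$.*

**Proof.** Put $\gamma=4\lambda/r$. We claim that every nonempty $V\subseteq\mathcal C$ satisfies

$$|V|-\mathbb EK_1(V)\le\gamma\,\Delta(V). \tag{12}$$

Suppose first that $|V|\le2^{r/2}$. The left side is at most the expected number of pairs in $V$ which give the same answer, and this is at most

$$\binom{|V|}2q^{-r}\le2^{-1-r/2}(|V|-1)\le\frac{\Delta(V)}r.$$

Suppose next that $|V|>2^{r/2}$. Then (3), with $\theta=r/(8n)$, gives $r/2<\lambda\Delta(V)/|V|+r/4$. Hence $|V|<\gamma\Delta(V)$. This proves (12) in both cases.

Take $d(f)=\frac n2q^{\tau(f)}$ as in Theorem 1, and let $\mathcal B=\{f:\gamma d(f)\le q^k\}$. Apply (12) to the cells of $\mathcal B$ after $k$ questions. By Lemma 3,

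$$|\mathcal B|-\mathbb EK_{k+1}(\mathcal B)\le\gamma q^{-k}\sum_{f\in\mathcal B}d(f).$$

As in Lemma 6, it follows that

$$|\mathcal C|-\mathbb EK_{k+1}(\mathcal C)\le\sum_{f\in\mathcal C}\min\{1,\gamma d(f)q^{-k}\}.$$

In Lemma 7, bound the term for zero questions by $1$, and bound the remaining terms by this inequality and (2). We obtain

$$L\le2\kappa+1+A+\log_q\frac{2\lambda n}r.$$

Since $2\kappa+1+\log_q2\le6$, the theorem follows. ∎

## 11. CONSTRUCTING EXTREMAL CLASSES

To show how little room is left in these bounds, we use a standard second moment estimate.

**Lemma 8.** *Let $f,g_1,\dots,g_\beta\in\mathcal C$, and suppose the matrices $g_i-f$ have rank one and distinct kernels. Then $\mathbb E\,T(f)\ge\log_q(1+\beta)$.*

**Proof.** Let $U$ count the $g_i$ which agree with $f$ on $k$ random questions. These $\beta$ events have probability $q^{-k}$ each. They are pairwise independent, because the kernels are distinct hyperplanes.

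With $\mu=\beta q^{-k}$, we have $\mathbb EU=\mu$ and $\mathbb EU^2\le\mu+\mu^2$. The Cauchy–Schwarz inequality gives $\Pr\{U>0\}\ge\mu/(1+\mu)$. Therefore

$$\mathbb E\,T(f)\ge\sum_{k\ge0}\frac{\beta q^{-k}}{1+\beta q^{-k}}\ge\int_0^\infty\frac{\beta q^{-t}}{1+\beta q^{-t}}\,dt=\log_q(1+\beta).\qquad∎$$

**Theorem 4.**

*(a) If $m\ge1$ and $2^m$ divides $n$, there is a group of set isomorphisms with $A=M=m$ and $L\ge A+\log_2n-2$.*

*(b) For every $q$ and all $n,m\ge1$, there is a class of matrices with $n$ rows such that $A=M=m$ and $L\ge A+\log_qn-1$.*

*(c) If $n$ is even and $r$ is an integer with $1\le r\le n/2$, there is an $r$-separated group of set isomorphisms with*

$$L\ge A+\log_2\frac nr-\log_2\lambda-4,\qquad\lambda=\log_2\frac{8n}r.$$

**Proof.** Part (a). Divide the elements into blocks of size $2^m$, and take all permutations which preserve each block. Numbering each block in binary gives $m$ questions which identify every member. Fewer questions leave two elements of some block unseparated, so $A=M=m$.

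Composing any member with a transposition inside a block gives the situation of Lemma 8, with $\beta=n(2^m-1)/2\ge n2^{m-2}$.

Part (b). Take $s=nm$ and divide the columns into $n$ blocks of size $m$. Let row $j$ be arbitrary on block $j$ and zero elsewhere. A member is identified exactly when the restrictions of the questions to each block span $\mathbb F_q^m$. Hence $A=M=m$.

Adding a nonzero vector to one row, within its block, changes a member by a matrix of rank one. Counting these vectors up to scalar multiples, Lemma 8 applies with $\beta=n(q^m-1)/(q-1)\ge nq^{m-1}$.

Part (c). Put $h=n/2$ and $\rho=r\lambda\ge4$. Following the Gilbert–Varshamov argument, choose a maximal subspace $W\subseteq\mathbb F_2^h$ whose nonzero vectors all have weight at least $r$. It is nonzero because $r\le h$. By maximality, the Hamming balls of radius $r-1$ about its vectors cover $\mathbb F_2^h$. Its codimension is therefore at most

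$$\log_2\sum_{i<r}\binom hi\le r\log_2\frac{eh}r\le\rho.$$

Divide the $n$ elements into $h$ pairs, and let $w\in W$ exchange the elements of pair $i$ exactly when $w_i=1$. This group is $r$-separated. A question containing one element of each pair identifies every member, so $A=1$.

After $k$ random questions, the number $U_k$ of unseparated pairs is binomial with parameters $h$ and $2^{-k}$. If $U_k>\rho$, some nonzero $w\in W$ is supported on these pairs, and $F$ is not identified.

Let $k_0=\lfloor\log_2(h/(2\rho))\rfloor$. For $0\le k\le k_0$, the mean of $U_k$ is at least $2\rho$, so Chebyshev's inequality gives $\Pr\{U_k\le\rho\}\le4\cdot2^k/h$. These bounds sum to at most $4/\rho\le1$. Hence $L\ge k_0$, which is also true when $k_0<0$. Finally, $k_0\ge\log_2(n/(r\lambda))-3$. ∎

The uniform average over $F$ in Theorem 1 cannot be replaced by the worst case. Let $n$ be even and let $X$ contain half the elements. Take the identity together with the $n^2/4$ transpositions which exchange an element of $X$ with an element outside it. The single question $X$ identifies every member, so $M=1$. Yet Lemma 8 shows that certainty about the identity takes at least $2\log_2n-2$ random samples on average. This is why Theorem 2 counts samples until the guess is correct, and why Corollary 2 allows error.

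## 12. CONCLUSIONS

The gap of about $\log_2n$ samples between Flanagan's minimum and his average is, up to a constant, the largest that any class of isomorphisms on $n$ elements can produce. Choosing the samples adaptively, with full knowledge of the class, saves at most $\log_2n+3$ of them on average, and some classes permit a saving of at least $\log_2n-2$. The corresponding upper bound holds for all classes of linear maps over a finite field. It also holds under every prior distribution if the algorithm is judged by when its guess becomes correct.

Two questions remain open. For $r$-separated classes of set isomorphisms, Theorems 3 and 4 leave an interval of length $2\log_2\log_2(8n/r)+O(1)$ for the largest possible saving. It would also be useful to know for which classes the degree, or the test that only one candidate remains, can be computed efficiently.
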